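# Capacity of Random Deletion for Linearly Non-Separable Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roychowdhury, Siu and Kailath proposed to extract a large linearly separable subset from a training set by repeatedly deleting a random non-separable vector. We study how many vectors this procedure keeps. For independent samples from any distribution that spans $\mathcal R^d$, the size of the output converges in law, as the sample grows, to the number of fair coin tosses needed to obtain $d+2J$ heads. Here $J\in\{0,1,\dots,\infty\}$ is independent of the tosses, and $J=0$ when the labels are purely random. Thus Cover's capacity law and the Wagner–Welzl inequality extend to this procedure with no general position assumption. For independent samples with random label noise of rate $\eta\in(0,1/2]$, the output has mean at most $2d/\eta$ and an exponential tail, however large the sample is, so restarts help little. Finally, offering the deleted vectors back in reverse order raises the expected output to at least $cm$ for every set of $m$ nonzero vectors, where $c>0$ is a very small absolute constant.

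## 1 Introduction

When a training set is not linearly separable, some of its vectors may have no part in the failure. Roychowdhury, Siu and Kailath [11] call a vector *non-separable* if it occurs in a positive linear combination of training vectors that equals zero. They suggest deleting such vectors at random, one at a time, until none is left. They observe that some sequence of deletions leaves a separable subset of maximum size, and they expect good approximations from varying the choices. They also suggest trying to put deleted vectors back. They give no bound on the size of the output in either case.

The natural point of comparison is the capacity of a linear threshold element. Cover [3] and Wendel [15] showed that randomly labeled vectors in general position in $\mathcal R^d$ stay separable for a negative binomial number of steps, with mean $2d$. Wagner and Welzl [14] showed that no absolutely continuous distribution loses separability sooner. Hayakawa, Lyons and Oberhauser [7] extended this to distributions for which $d$ samples are almost surely separable. Tikhomirov [12] recovered Wendel's formula, up to an exponentially small error, for independent, identically distributed, symmetric subgaussian coordinates.

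Some restriction is needed in all these results. If the vectors are drawn uniformly from $\pm e_1,\dots,\pm e_d$, then separability is lost after about $\sqrt d$ steps. We show that the restriction disappears when capacity is measured by the procedure of [11]. Our results are of three kinds.

1. *A sharp lower bound.* For every distribution that spans $\mathcal R^d$, the limiting output size is a mixture of Cover's laws in dimensions $d,d+2,d+4,\dots,\infty$. Its mean is therefore at least $2d$, with equality for random labels.
2. *A limitation.* With label noise of rate $\eta$, the best of $R$ runs keeps only $O((d+\log R)/\eta)$ vectors with probability $0.99$, regardless of the sample size.
3. *An improvement.* Reinsertion in reverse order keeps, in expectation, a constant fraction of every training set of nonzero vectors.

Section 2 gives definitions, and Section 3 states the results. They are proved in Sections 4, 5 and 6. Section 7 lists what remains open.

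## 2 Definitions and Background

As in [11], thresholds are absorbed into the weights and each input is multiplied by its label. A training set is then a list $S=(X_1,\dots,X_m)$ in $\mathcal R^d$, and repeated vectors count as different members. It is *linearly separable* if some $\mathbf w$ has $\mathbf w^TX_i>0$ for all $i$. Equivalently, it has no *positive dependence*, that is, no nonempty sublist with a positive combination equal to $0$ [11, Theorem 1]. We write $\operatorname{cone}(A)$ for the set of nonnegative combinations of $A$, with $\operatorname{cone}(\emptyset)=\{0\}$.

**Definition 1** A member of $S$ is *non-separable* if it belongs to a positive dependence. Otherwise it is *separable*.

The two procedures of [11, Section 5] are as follows.

> **DELETE:** While the list has non-separable members, delete one of them, chosen uniformly at random. Call the remaining list $V$.
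>
> **REINSERT:** Take the deleted vectors in the reverse order of deletion, and put each one back if the list stays linearly separable. Call the result $T$.

In [11] the separable members are set aside at each step. This changes nothing, since they occur in no positive dependence. The uniform choice and the order of reinsertion are left unspecified there.

**Definition 2** In a sequence $X_1,X_2,\dots$, the vector $X_i$ is *kept* if $-X_i\notin\operatorname{cone}(X_1,\dots,X_{i-1})$. Let $K_m$ be the number of kept vectors among the first $m$. The *deletion capacity* is $K=\lim_m K_m$.

For $m$ independent samples from one distribution, $|V|$ has the law of $K_m$ (Lemma 1). Note that $K_m=K$ as soon as $\operatorname{cone}(X_1,\dots,X_m)=\mathcal R^d$.

A distribution *spans* $\mathcal R^d$ if it is not concentrated on a proper linear subspace. It is *symmetric* if $X$ and $-X$ have the same law, as happens when the labels are independent fair coin tosses. Let $\Gamma_n$ be the number of fair coin tosses needed to obtain $n$ heads, with $\Gamma_\infty=\infty$. For $0<s<1$,
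$$\mathbf E\,s^{\Gamma_n}=\varphi^n,\qquad \varphi=\frac{s}{2-s}.\tag{1}$$
Cover's law is the law of $\Gamma_d$.

## 3 Summary of Results

**Theorem 1** Let $X_1,X_2,\dots$ be independent samples from a distribution that spans $\mathcal R^d$. Then $K$ has the law of $\Gamma_{d+2J}$ for some random variable $J\in\{0,1,\dots,\infty\}$ independent of the coin tosses. In particular, $\mathbf EK\ge2d$, and for all $n\geq1$,
$$\Pr(K\ge n)\ \ge\ 2^{1-n}\sum_{i=0}^{d-1}\binom{n-1}{i}.\tag{2}$$
If the distribution is symmetric, then $J=0$ and both bounds are equalities.

**Remark 1** Suppose that $d$ samples are almost surely linearly separable. A minimal positive dependence then has $d+1$ members, and its cone is $\mathcal R^d$. So $K\ge n$ holds exactly when $X_1,\dots,X_n$ are linearly separable, and (2) becomes the inequality of [14, 7].

**Remark 2** For a fixed order, the vectors that are not kept are the orientation-active elements of Las Vergnas [8]. The symmetric case of Theorem 1 can also be derived from his expansion of the Tutte polynomial, which sums over all labelings. The main content of the theorem is the case without symmetry. Our proof shares with [14] the idea of lifting the vectors and exploiting a reflection.

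**Theorem 2** Let $X_i=\sigma_iU_i$, where the $U_i$ are independent samples from any distribution on $\mathcal R^d$. Let the signs $\sigma_i$ be independent of each other and of the $U_i$, with $\Pr(\sigma_i=-1)=\eta\in(0,1/2]$. Then $\mathbf EK\le2d/\eta$, and $\Pr(K\ge n)\le3e^{-\eta n/16}$ for all integers $n\ge8d/\eta$.

The order $d/\eta$ is attained (Example 2). The last result concerns arbitrary fixed training sets.

**Theorem 3** There is an absolute constant $c>0$ such that $\mathbf E|T|\ge cm$ for every list of $m$ nonzero vectors, in every dimension.

**Remark 3** Theorem 3 describes the procedure of [11] and is not a better approximation algorithm. For generic $\mathbf w$, either $\mathbf w$ or $-\mathbf w$ is correct on half of the vectors (see [1], and [6] for the hardness of doing better). Randomness is needed in the theorem, since the list consisting of one $-1$ and $m-1$ copies of $+1$ has a maximal separable sublist of size one.

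## 4 Analysis of Random Deletion

We first reverse time in the algorithm.

**Lemma 1** Put $S$ in a uniformly random order. The vectors that are not kept, read from last to first, have the law of the sequence deleted by DELETE.

**Proof:** Always delete the last non-separable member. A member that is currently non-separable was non-separable at every earlier step, so permuting the positions of such members does not change the history. Hence each choice is conditionally uniform. The positions of the deleted vectors decrease.

If $X_i$ is not kept, then it is the last member of a positive dependence. Some member of that dependence must be deleted, and the first to go is $X_i$. Conversely, when $X_i$ is deleted it lies in a positive dependence, all of whose members are non-separable. It is the last of them, so it is not kept. □

### 4.1 A Lifted Cone

Let $C\subseteq\mathcal R^n$ be a closed convex cone, $\Pi_C$ the nearest-point map, and $\mathbf g$ a standard Gaussian vector. For $z>1$ put
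$$F_z(C)=\mathbf E\exp\big(\tfrac12(1-z^{-2})\|\Pi_C\mathbf g\|^2\big).$$
Then $1\le F_z(C)\le z^n$. The value is $z^k$ on a $k$-dimensional subspace and $(1+z)/2$ on a ray, and $F_z$ is multiplicative on orthogonal products. The next lemma is a standard fact about conic intrinsic volumes (see [9]).

**Lemma 2** Let $C$ be generated by linearly independent vectors $Y_1,\dots,Y_m$, and let $I$ be the set of indices with positive coefficient in $\Pi_C\mathbf g$. Then $F_z(C)=\mathbf Ez^{|I|}$.

**Proof:** Fix a set $I_0$. Split $\mathbf g$ into its projection on the span of $\{Y_i:i\in I_0\}$ and a residual. Then $I=I_0$ exactly when

(a) the projection has positive coefficients, and

(b) the residual has nonpositive inner product with each $Y_i$, $i\notin I_0$.

This event depends only on the direction of the projection and on the residual. It is therefore independent of the squared length of the projection, which is chi-squared with $|I_0|$ degrees of freedom. Sum over $I_0$. □

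We now give each training vector a small coordinate of its own. For $0<\varepsilon<1$ and distinct $\tau_1,\dots,\tau_m\in(0,1)$, put
$$Y_i=(X_i,\ \varepsilon^{\tau_i}e_i)\in\mathcal R^d\times\mathcal R^m,\qquad C_\varepsilon=\operatorname{cone}(Y_1,\dots,Y_m).$$
The $Y_i$ are linearly independent, whatever the $X_i$ are.

**Lemma 3** If $\tau_1>\dots>\tau_m$, then
$$\lim_{\varepsilon\to0}F_z(C_\varepsilon)=F_z\big(\operatorname{cone}(X_1,\dots,X_m)\big)\Big(\frac{1+z}2\Big)^{m-K_m}.$$

**Proof:** Write $\varepsilon_i=\varepsilon^{\tau_i}$, so that $\varepsilon_i\to0$ and $\varepsilon_i/\varepsilon_l\to0$ for $i<l$. Let
$$C_0=\operatorname{cone}(X_1,\dots,X_m)\times\{\mathbf u\ge0:\ u_i=0\text{ whenever }X_i\text{ is kept}\}.$$

First, every point of $C_0$ is a limit of points of $C_\varepsilon$. Indeed, $Y_i\to(X_i,0)$. If $X_i$ is not kept, then $\sum_{l\le i}q_lX_l=0$ for some $q\ge0$ with $q_i=1$, and $\varepsilon_i^{-1}\sum_{l\le i}q_lY_l\to(0,e_i)$.

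Conversely, suppose that $\sum_l q_lY_l\to(\mathbf v,\mathbf u)$ along a sequence $\varepsilon\to0$, where $q=q(\varepsilon)\ge0$. Then $\mathbf v\in\operatorname{cone}(X_1,\dots,X_m)$ and $\varepsilon_lq_l\to u_l\ge0$. If $X_i$ is kept, Farkas' Lemma gives $\mathbf w$ with $\mathbf w^TX_i=1$ and $\mathbf w^TX_l\ge0$ for $l<i$. Hence
$$\varepsilon_iq_i\le\varepsilon_i\,\mathbf w^T\sum_lq_lX_l+\sum_{l>i}\frac{\varepsilon_i}{\varepsilon_l}(\varepsilon_lq_l)\,|\mathbf w^TX_l|\longrightarrow0 .$$
So $(\mathbf v,\mathbf u)\in C_0$.

The points $\Pi_{C_\varepsilon}\mathbf g$ have norm at most $\|\mathbf g\|$. By the two statements above, each of their limit points lies in $C_0$ and is a nearest point to $\mathbf g$ there. Thus $\Pi_{C_\varepsilon}\mathbf g\to\Pi_{C_0}\mathbf g$, and dominated convergence gives $F_z(C_\varepsilon)\to F_z(C_0)$. □

### 4.2 The Law of the Deletion Capacity

Now let the $X_i$ be independent samples from one distribution. Let the $\tau_i$ be independent, uniform on $(0,1)$, and independent of the $X_i$.

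**Lemma 4** For each $\varepsilon$ there are random variables $J_n\in\{0,\dots,\lfloor n/2\rfloor\}$, $n\ge0$, such that for all $m$ and all $z>1$,
$$\mathbf EF_z(C_\varepsilon)=2^{-m}\sum_{n=0}^m\binom mn\mathbf Ez^{\,n-2J_n}.\tag{3}$$
If the distribution is symmetric, then every $J_n$ is $0$.

**Proof:** Write $\mathbf g=(\mathbf b,g_1,\dots,g_m)$ with $\mathbf b\in\mathcal R^d$, and take $I_0=\{1,\dots,k\}$ in the proof of Lemma 2. Let $\mathcal E_k$ be event (a), and let $\mathbf r_k\in\mathcal R^d$ be the first block of the residual. Both depend only on $\mathbf b$ and the first $k$ triples $(X_i,\tau_i,g_i)$.

Condition (b) says that $\mathbf r_k^TX_i+\varepsilon^{\tau_i}g_i\le0$ for each $i>k$. Given $\mathbf b$ and the first $k$ triples, these events are independent. Each has probability $(1+\beta(\mathbf r_k))/2$, where
$$\beta(\mathbf r)=-\mathbf E\operatorname{sgn}(\mathbf r^TX_1+\varepsilon^{\tau_1}g_1)$$
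for fixed $\mathbf r$. The function $\beta$ is odd, because $g_1$ is symmetric.

Given the $X_i$ and $\tau_i$, the residual is a centered Gaussian vector independent of the projection, and hence of $\mathcal E_k$. Therefore the numbers
$$c_{k,l}=2^k\binom{k+l}k\,\mathbf E\big[\mathbf 1_{\mathcal E_k}\,\beta(\mathbf r_k)^l\big]$$
vanish for odd $l$. They are nonnegative for even $l$, and they do not depend on $m$. By exchangeability,
$$\Pr(|I|=k)=\binom mk\mathbf E\Big[\mathbf 1_{\mathcal E_k}\Big(\frac{1+\beta(\mathbf r_k)}2\Big)^{m-k}\Big]=2^{-m}\sum_l\binom m{k+l}c_{k,l}.$$

Summing over $k$ gives $2^m=\sum_n\binom mn\sum_{k+l=n}c_{k,l}$ for every $m$. By induction, $\sum_{k+l=n}c_{k,l}=1$ for every $n$. We may therefore define $\Pr(J_n=j)=c_{n-2j,2j}$, and (3) follows from Lemma 2. For a symmetric distribution, $\beta$ is identically zero. □

**Proof of Theorem 1:** Suppose first that some $\mathbf w\ne0$ has $\mathbf w^TX_1\ge0$ almost surely. Since the distribution spans $\mathcal R^d$, infinitely many samples have $\mathbf w^TX_i>0$, and all of these are kept. So $K=\infty$, and we take $J=\infty$. A symmetric distribution cannot fall in this case.

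Otherwise, the samples are almost surely dense in the support, so the open sets $\{\mathbf w:\mathbf w^TX_i<0\}$ cover the unit sphere. Finitely many of them suffice. Hence $\operatorname{cone}(X_1,\dots,X_m)=\mathcal R^d$ for all large $m$.

Let $\varepsilon\to0$ along a sequence on which the law of every $J_n$ converges, and keep the name $J_n$ for the limit. Put
$$s=\frac2{1+z},\qquad p=\frac z{1+z},\qquad\varphi=\frac1z=\frac s{2-s}.$$
Sorting the samples by the $\tau_i$ does not change their joint law. So Lemma 3, bounded convergence and (3) give
$$\mathbf E\big[F_z(\operatorname{cone}(X_1,\dots,X_m))\,s^{K_m}\big]=\sum_n\Pr(\operatorname{Bin}(m,p)=n)\,\mathbf E\varphi^{2J_n}.\tag{4}$$
The left side tends to $z^d\,\mathbf Es^K$ as $m\to\infty$.

The weights on the right depend on $z$, and we remove this dependence by averaging. Let $H_M=\sum_{m=1}^M1/m$ and $\omega_n=\sum_{m=1}^M\frac1m\Pr(\operatorname{Bin}(m,p)=n)$. Then $\sum_{n=0}^M\omega_n=H_M$ and $\omega_0\le-\ln p<1$. For $n\ge1$,
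$$\omega_n\le\frac1n\sum_{m\ge n}\binom{m-1}{n-1}p^n(1-p)^{m-n}=\frac1n .$$
Hence $\sum_{n=1}^M|\omega_n-1/n|=\omega_0<1$. Averaging (4) over $m\le M$ with weights $1/(mH_M)$, we obtain
$$z^d\,\mathbf Es^K=\lim_{M\to\infty}\frac1{H_M}\sum_{n=1}^M\frac1n\,\mathbf E\varphi^{2J_n}.$$

The mixtures of the laws of the $J_n$ on the right do not involve $z$. A subsequence of them converges on the compact space $\{0,1,\dots,\infty\}$ to the law of some $J$. Thus $\mathbf Es^K=\mathbf E\varphi^{d+2J}$ for all $0<s<1$, and (1) shows that $K$ has the law of $\Gamma_{d+2J}$. In the symmetric case $J=0$ by Lemma 4. Finally, $\mathbf E\Gamma_d=2d$, and the right side of (2) is $\Pr(\Gamma_d\ge n)$. □

**Example 1** Sample uniformly from three vectors that span $\mathcal R^2$ and sum to zero. Samples are kept until the third distinct vector appears. Hence
$$\mathbf Es^K=\frac{2s^2}{(3-s)(3-2s)}=\varphi^2\,\frac{8/9}{1-\varphi^2/9},$$
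and $\Pr(J=j)=8/9^{j+1}$.

**Remark 4** If $\mathbf EK=2d$, then no hyperplane does better than chance. Indeed, let $\theta=\Pr(\mathbf w^TX_1>0\mid\mathbf w^TX_1\ne0)$. If the first $n$ samples off the hyperplane lie on its positive side, then all $n$ are kept. So $\Pr(K\ge n)\ge\theta^n$, which is incompatible with $J=0$ when $\theta>1/2$.

## 5 Training Sets with Label Noise

A noisy sample contains a randomly labeled subsample. That subsample alone limits the output.

**Proof of Theorem 2:** Generate the signs as follows. With probability $2\eta$, call the index $i$ *scrambled* and choose $\sigma_i$ by a fair coin. Otherwise put $\sigma_i=1$. The scrambled vectors are independent samples from a symmetric distribution. Let $K'$ be the deletion capacity of this subsequence. Theorem 1, applied in the span of the distribution, shows that $K'$ has the law of $\Gamma_{d'}$ for some $d'\le d$.

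Call $i$ *eligible* if $U_i$ and $-U_i$ are not both in the cone of the earlier scrambled vectors. Every kept index is eligible. For an eligible $i$, choose by a fixed rule a sign $\sigma$ such that $-\sigma U_i$ is outside that cone. Call $i$ a *success* if it is scrambled and $\sigma_i=\sigma$.

Given the past and $U_i$, an eligible index is a success with probability exactly $\eta$, and each success contributes to $K'$. Hence $\eta\,\mathbf EK\le\mathbf EK'\le2d$.

The trials at eligible indices, continued by dummy trials if these indices run out, are independent. If $K\ge n$, then the first $n$ trials are real. Put $h=\lfloor\eta n/2\rfloor\ge4d$. The Chernoff and Hoeffding bounds give
$$\Pr(K\ge n)\le\Pr(\operatorname{Bin}(n,\eta)\le h)+\Pr(\operatorname{Bin}(h,\tfrac12)<d)\le e^{-\eta n/8}+e^{-h/8}\le3e^{-\eta n/16}.\qquad□$$

**Example 2** Let $U_i$ be uniform on $e_1,\dots,e_d$. On each axis, the kept vectors form the initial run of equal signs. So
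$$\mathbf EK=d\Big(\frac{1-\eta}\eta+\frac\eta{1-\eta}\Big)\ge\frac d{2\eta}.$$

**Remark 5** Run DELETE $R$ times on the same sample of size $m$. Each output size has the law of $K_m$. So, with probability at least $1-\theta$, every run keeps fewer than
$$\big\lceil\max\{8d,\ 16\ln(3R/\theta)\}/\eta\big\rceil$$
vectors. If the noise-free vectors are linearly separable, the optimum is at least the number of unflipped labels, which is about $(1-\eta)m$. For fixed $d$ and $\eta$, reaching any fixed fraction of this optimum takes exponentially many runs in $m$.

## 6 Behavior of Deletion with Reinsertion

We first identify the output of REINSERT.

**Lemma 5** Scan $S$ in a uniformly random order, and *accept* $X_i$ unless $-X_i$ is in the cone of the vectors already accepted. The accepted set has the law of $T$.

**Proof:** Use the order of Lemma 1. The scan accepts every kept vector. By induction, when REINSERT tests $X_i$, its list consists of the accepted vectors before $X_i$ and the kept vectors after it. A kept vector is never the last member of a positive dependence. So the later vectors do not affect the test. □

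The plan for Theorem 3 is as follows. If $T$ is small, then the vectors accepted so far are nearly independent. A linear program then identifies many of the earliest accepted vectors from very little information about the order. For a random order this is unlikely.

### 6.1 Two Lemmas on Separable Subsets

For lists $A$ and $F$, let $r(A)$ be the rank, and put
$$r(A\mid F)=r(A\cup F)-r(F),\qquad\nu(A\mid F)=|A|-r(A\mid F),\qquad\nu(A)=\nu(A\mid\emptyset).$$
The *nullity* $\nu(A\mid F)$ does not decrease when $A$ grows. We use two counting facts.

**(C1)** A set of size $n$ has at most $e^{2\sqrt{an}}$ subsets of size at most $a$. For $0<a\le n$, bound the count by $x^{-a}(1+x)^n\le e^{a/x+nx}$ with $x=\sqrt{a/n}$. The other cases are immediate.

**(C2)** For fixed $\theta\ge0$, the number of sublists $\{x\in A:\mathbf w^Tx>\theta\}$, as $\mathbf w$ varies, is at most the number of linearly independent sublists of $A$. Indeed, by Pajor's lemma [10], a family of sets has no more members than it has shattered sets. A dependent set is not shattered. To see this, take a nontrivial relation $\sum a_ix_i=0$ with $\sum a_i\ge0$. Selecting exactly the $x_i$ with $a_i>0$ would give $0=\sum a_i\mathbf w^Tx_i>\theta\sum a_i\geq0$.

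The next lemma encodes the optimum of a linear program by a set of violated constraints, an idea familiar from Clarkson [2].

**Lemma 6** Let $A\subseteq P$ be linearly separable, with $-x\in\operatorname{cone}(A)$ for all $x\in P\setminus A$. Let $\mathbf v\in\operatorname{cone}(A)$. Then there is a set $D=\{x\in P:\mathbf w^Tx>1\}$ such that:

1. $D\subseteq A$, and $A\setminus D$ has the same span as $A$.
2. $\mathbf v\in\operatorname{cone}(P\setminus D)$, and every representation $\mathbf v=\sum_{x\in P\setminus D}q_xx$ with $q\ge0$ that minimizes $\sum q_x$ is supported on $A$.

**Proof:** Minimize $\mathbf w^T\mathbf v$ over $\mathbf w\in\operatorname{span}A$ subject to $\mathbf w^Tx\ge1$ for $x\in A$. The feasible region is nonempty and contains no line, and the objective is nonnegative on it. Let $\mathbf w$ be an optimal vertex. Its tight constraints have full rank in $\operatorname{span}A$, and $\mathbf w^Tx\le0$ on $P\setminus A$. This proves part 1.

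By duality, $\mathbf v$ is a nonnegative combination of the tight vectors. Any representation on $P\setminus D$ has $\sum q_x\ge\sum q_x\mathbf w^Tx=\mathbf w^T\mathbf v$, with equality exactly when it is supported on the tight vectors. □

A *sample of intensity $t$* from a list takes each member a Poisson$(t)$ number of times, independently. The next proof uses the ghost sample method of Vapnik and Chervonenkis [13].

**Lemma 7** For all $R\ge1$ and $0<\alpha<1$ there is $\varepsilon>0$ with the following property. Let $\delta\ge1$, and let $P$ be a sample of intensity $t$ from a list $W$ with $t|W|\le R\delta$. With probability at least $1-\alpha$, every halfspace $H=\{x:\mathbf w^Tx>0\}$ with $t|W\cap H|\le\varepsilon\delta$ satisfies $\nu(P\cap H)\le\alpha\delta$.

**Proof:** Put $R'=2R/\alpha$, so that $\Pr(|P|>R'\delta)\le\alpha/2$. Let $\mathcal B$ be the event that $|P|\le R'\delta$ and some $H$ violates the conclusion. On $\mathcal B$, fix such an $H$.

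Take an independent sample $P^*$ of intensity $\Lambda t$, where $\Lambda=1/(4\varepsilon)\ge1$. By Markov's inequality, with conditional probability at least $1/2$ we have both $|P^*\cap H|\le\delta$ and $|P^*|\le4\Lambda R\delta$. In that case $Q=P\cup P^*$ has at most $3R'\Lambda\delta$ members. Let $Y=\operatorname{span}(P\cap H)$ and $\rho=\dim Y$. Then $Q\cap H\cap Y$ has at most $2R'\delta$ members, of which more than $\rho+\alpha\delta$ belong to $P$.

Given $Q$, its members belong to $P$ independently, each with probability less than $1/\Lambda$. By (C2), there are at most $2^\rho\binom{|Q|}\rho$ sets $Q\cap H\cap Y$ with $Y$ a $\rho$-dimensional subspace spanned by members of $Q$. This is because each independent sublist of $Q\cap Y$ extends to a basis of $Y$ in $Q$, and that basis determines $Y$. Hence
$$\tfrac12\Pr(\mathcal B)\le\sum_{\rho\geq0}\frac{(6R'\Lambda\delta)^\rho}{\rho!}\,2^{2R'\delta}\Lambda^{-\rho-\alpha\delta}\le\big(e^{8R'}\Lambda^{-\alpha}\big)^\delta .$$
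For large $\Lambda$ this is at most $\alpha/4$, uniformly in $\delta\ge1$. □

### 6.2 Layers of a Training Set

Different parts of $S$ become dependent at different times. We separate them using the principal partition of a matroid (see [5]). For $j\ge0$, let $F_j$ be the largest sublist of $S$ that maximizes $|F|-2^jr(F)$. By submodularity of the rank, $F_j$ is well defined and $S=F_0\supseteq F_1\supseteq\cdots$. Since the vectors are nonzero, $F_j$ is empty for large $j$.

Put $F_j=S$ for $j<0$. Define the *layers* $G_j=F_j\setminus F_{j+1}$, with sizes $n_j=|G_j|$. Comparing each maximizer with its sublists and superlists gives
$$|F_j\setminus X|\ge2^j\big(r(F_j)-r(X)\big)\quad\text{for }X\subseteq F_j,\tag{5}$$
$$|X|\le2^{j+1}\,r(X\mid F_{j+1})\quad\text{for }X\subseteq G_j.\tag{6}$$
In particular, $r(G_j\mid F_{j+1})\le2^{-j}n_j$, and $2^{-j}n_j\ge1$ when $n_j>0$. By Edmonds' base packing theorem [4], condition (5) is equivalent to the existence of $2^j$ disjoint bases in $F_j$.

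Call $j$ *good* if $n_l\le24\cdot2^{|l-j|/4}n_j$ for all $l$. Since $\sum_{h\in\mathbb Z}2^{-|h|/4}<12$, the layers that are not good have total size at most
$$\frac1{24}\sum_j\sum_ln_l\,2^{-|l-j|/4}\le \frac m2.$$

**Lemma 8** There are absolute constants $k$ and $c_1>0$ such that every good $j$ satisfies $\mathbf E|T\cap W|\ge c_1n_j$, where $W=\bigcup_{|l-j|\le k}G_l$.

**Proof:** Let each member of $S$ arrive at the times of its own Poisson process of rate one, and apply the scan of Lemma 5 to the arrivals. A repeated arrival has the same fate as the first and does not change the cone. So the accepted arrivals are the copies of members of $T$. Also, $T=S\cap H$ for an open halfspace $H$, because any $\mathbf w$ that separates $T$ is negative on each rejected vector. When we intersect a set of arrivals with a sublist of $S$, we mean the arrivals that are copies of its members, and likewise for differences.

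We shall choose a small constant $a$, then a large $L$, and then a large $k$. The constants in $O(\cdot)$ are absolute and do not depend on these choices. Put
$$\delta=2^{-j}n_j\ge1,\qquad t_0=a2^{-j},\qquad t=L2^{-j}.$$
Let $P(s)$ be the arrivals up to time $s$. Put $P=P(t)$, and let $A\subseteq P$ be the accepted arrivals.

*Step 1: Estimates for the layers.* Write $h=|l-j|$ and $N_l(s)=\nu(P(s)\setminus F_l\mid F_l)$. Since $j$ is good,
$$\mathbf E|P\cap G_l|=O(L\delta2^{h/4}),\qquad r(F_l)\le\sum_{i\ge l}2^{-i}n_i=O(\delta2^{-3h/4})\quad(l\ge j).\tag{7}$$
The first bound holds for all $l$. By submodularity, $N_l(s)\le\sum_{i<l}\nu(P(s)\cap G_i\mid F_{i+1})$. By (6), the $i$th term grows at rate at most $2^{i+1}|P(s)\cap G_i|$, so its mean is at most $2^in_is^2$. Hence
$$\mathbf EN_l(s)=O\big((2^js)^2\,\delta2^{-3h/4}\big)\qquad(l\le j).\tag{8}$$

*Step 2: Many early arrivals are accepted.* Let $A_0$ consist of the arrivals from $G_j$ up to time $t_0$ that lie outside the span of $F_{j+1}$ and all earlier arrivals. These are accepted, and $|A_0|\le r(G_j\mid F_{j+1})\le\delta$.

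Let $X(s)$ be the members of $G_j$ in the span of $F_{j+1}\cup P(s)$. Submodularity gives
$$r(X(s)\mid F_{j+1})+r(P(s)\setminus F_j\mid F_j)\le r(P(s)\mid F_{j+1})\le|P(s)\setminus F_{j+1}|.$$
So $r(X(s)\mid F_{j+1})\le|P(s)\cap G_j|+N_j(s)$. By (6) and (8), $\mathbf E|X(s)|=O(an_j)$ for $s\le t_0$. Fix $a<1$ so that this is at most $n_j/2$. Since $A_0$ grows at rate $n_j-|X(s)|$, we get $\mathbf E|A_0|\ge a\delta/2$. As $|A_0|\le\delta$,
$$\Pr(|A_0|\ge a\delta/4)\ge a/4.\tag{9}$$

*Step 3: A small output forces small nullity.* Put $F^*=F_{j+k+1}$ and $u=\delta2^{-k/2}$. Let $\mathcal N$ be the event that $\nu(A\setminus F^*\mid F^*)\le u$. By submodularity,
$$\nu(A\setminus F^*\mid F^*)\le\nu(A\cap W)+r(F^*)+N_{j-k}(t).$$
For large $k$, (7) gives $r(F^*)\le u/3$. By (8), $N_{j-k}(t)\le u/3$ except with probability $O(L^22^{-k/4})$.

Take $\varepsilon$ from Lemma 7, with $R=O(L2^{k/4})$ and $\alpha=2^{-k/2}/3$. Call $T$ *light* if $|T\cap W|\le\varepsilon n_j/L$. Since $A=P\cap H$, that lemma gives
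$$\Pr(T\text{ is light and }\mathcal N\text{ fails})=O(L^22^{-k/4}).\tag{10}$$
On $\mathcal N$, the number of accepted arrivals from $F_j\setminus F^*$ up to time $t$ is at most $M:=r(F_j)+u=O(\delta)$.

*Step 4: Most of a random basis is excluded.* Let $b(s)$ count the members of $F_j\setminus F^*$ that would be accepted if they arrived at time $s$. This count is nonincreasing, and it is the rate at which arrivals from $F_j\setminus F^*$ are accepted. At most $M+1$ such acceptances occur while their number so far is at most $M$. Integrating the rate over that period gives $t\,\mathbf E[b(t)\mathbf 1_{\mathcal N}]\le M+1$.

Independently of the arrivals, choose $Z_0$ uniformly from $2^j$ disjoint bases of $F_j$. Put $Z=\{x\in Z_0:-x\in\operatorname{cone}(A)\}$. Then
$$\mathbf E\big[\,|Z_0\setminus(Z\cup F^*)|\,\mathbf 1_{\mathcal N}\big]\le2^{-j}(M+1)/t=O(\delta/L).$$
Also $|Z_0\cap F^*|\le r(F^*)\le u$. Take $k$ with $2^k\ge L$, so that $u\le\delta/\sqrt L$. By Markov's inequality, outside an event of probability $O(L^{-1/2})$, the event $\mathcal N$ implies
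$$|Z_0\setminus Z|\le2\delta/\sqrt L.\tag{11}$$

*Step 5: A linear program finds the early arrivals.* For each sublist $Z'$ of $S$, fix $\mathbf v_{Z'}\in-\operatorname{cone}(Z')$ such that every subspace spanned by members of $S$ that contains $\mathbf v_{Z'}$ also contains $Z'$. This is possible because finitely many proper subspaces of $\operatorname{span}Z'$ cannot cover that cone.

For $D\subseteq P$ with $\mathbf v_{Z'}\in\operatorname{cone}(P\setminus D)$, let $B(D,Z')$ be the support of a nonnegative representation of $\mathbf v_{Z'}$ on $P\setminus D$ with least coefficient sum. Choose it by a rule that ignores the arrival times.

Apply Lemma 6 to $\mathbf v_Z$ to obtain $D$, and put $B=B(D,Z)$. Then $B\subseteq A$ and $Z\subseteq\operatorname{span}B$. Since $A_0\subseteq\operatorname{span}Z_0$, adding $A_0$ to $B\setminus F^*$ raises the rank modulo $F^*$ by at most $|Z_0\setminus Z|$. On $\mathcal N$, the enlarged set has nullity at most $u$ modulo $F^*$. So $\mathcal N$ and (11) imply, for large $L$,
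$$|A_0\setminus B|\le u+|Z_0\setminus Z|\le3\delta/\sqrt L\le a\delta/8.$$
If also $|A_0|\ge a\delta/4$, then
$$|B\cap G_j|\le M,\ \text{ and at least }a\delta/8\text{ members of }B\cap G_j\text{ arrive by time }t_0.\tag{12}$$

*Step 6: There are few candidates for $B$.* Since $A\setminus D$ has the same span as $A$, we have $|D\setminus F|\le\nu(A\setminus F\mid F)$ for every sublist $F$ of $S$. So, on $\mathcal N$, the set $D$ belongs to the family $\mathcal D$ of all sets $D'=\{x\in P:\mathbf w^Tx>1\}$ with
$$|D'\cap W|\le u,\qquad|D'\cap G_l|\le N_{l+1}(t)\ \text{ for all }l<j-k.$$
Apply (C1) to these constraints, and (C2) followed by (C1) to the layers with $l>j+k$. This gives
$$\tfrac12\ln|\mathcal D|\le\sqrt{u\,|P\cap W|}+\sum_{l<j-k}\sqrt{N_{l+1}(t)\,|P\cap G_l|}+\sum_{l>j+k}\sqrt{r(F_l)\,|P\cap G_l|}.$$
By (7), (8) and the Cauchy–Schwarz inequality, the right side has mean $O(L^{3/2}\delta2^{-k/8})$. Thus $|\mathcal D|\le e^\delta$ except with probability $O(L^{3/2}2^{-k/8})$.

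Now condition on $Z_0$ and on the list $P$ without its arrival times. This determines $\mathcal D$ and all the sets $B(D',Z')$ with $D'\in\mathcal D$ and $Z'\subseteq Z_0$. When $|\mathcal D|\le e^\delta$, there are $e^{O(\delta)}$ such sets. The arrival times are independent and uniform on $[0,t]$, so each is at most $t_0$ with probability $a/L$. A union bound shows that some such set satisfies (12) with probability at most
$$e^{O(\delta)}\,2^M\,L^{-a\delta/8}=\big(O(1)\,L^{-a/8}\big)^\delta.$$
Since $\delta\ge1$, this is $O(L^{-a/8})$ for large $L$.

*Step 7: Conclusion.* Steps 3 to 6 show that
$$\Pr\big(T\text{ is light and }|A_0|\ge a\delta/4\big)=O\big(L^{-1/2}+L^{-a/8}+L^22^{-k/8}\big).$$
Choose $L$, and then $k$, so that this is at most $a/8$. By (9), $T$ fails to be light with probability at least $a/8$. The lemma follows with $c_1=a\varepsilon/(8L)$. □

**Proof of Theorem 3:** Sum Lemma 8 over the good layers, whose total size is at least $m/2$. Each member of $T$ is counted at most $2k+1$ times. Hence $\mathbf E|T|\ge c_1m/(4k+2)$. □

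## 7 Concluding Remarks

The division into separable and non-separable vectors in [11] leads to a notion of capacity that needs no general position assumption. On large independent samples from a spanning distribution, random deletion keeps at least about $2d$ vectors on average. Under random label noise it keeps at most $2d/\eta$. Reinsertion in reverse order raises the expected output to a constant fraction of the sample.

Three questions remain open. First, the constant in Theorem 3 is extremely small, and we have not determined its best value. Second, our proof uses the reverse order of deletion, and we do not know whether every order of reinsertion keeps a constant fraction in expectation. Third, Theorem 1 describes the limit of large samples, and a sharp lower bound on $K_m$ for each finite $m$ would have to take the linear dependences of the distribution into account.
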